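# Local SGD: A Short Proof of the Unified Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the unified convergence theorem for local SGD methods due to Gorbunov, Hanzely and Richtárik, with the original stepsize range and constants. We evaluate all quantities at one random iteration. Recursions then become linear inequalities between a few numbers, and the theorem is the sum of three of them. No Lyapunov function is constructed. The same device replaces the four lemmas that control the discrepancy between devices by a single argument. For a randomly selected iterate, we need only the stated assumptions. For the averaged iterate we also use convexity of the objective, as the original proof does, and we show that the statement is false without it.

## 1 Introduction

We study the distributed minimization problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

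in which device $i$ has stochastic first-order access to $f_i$ only.

**Local methods.** To save communication, each device can update its own copy of the model, with the copies averaged from time to time:

$$x_i^{k+1}=\begin{cases}x_i^k-\gamma g_i^k,&c_{k+1}=0,\\[2pt] \frac1n\sum_{j=1}^n\big(x_j^k-\gamma g_j^k\big),&c_{k+1}=1.\end{cases}\tag{2}$$

Here $\gamma>0$ is the stepsize, $g_i^k$ is a stochastic direction, and $c_k\in\{0,1\}$ marks the communication rounds. Suitable directions give `Local-SGD`/`FedAvg` [4, 5], variants of `SCAFFOLD` [6], and variance reduced local methods [1].

**The unified theorem.** Gorbunov, Hanzely and Richtárik [1, Thm. 2.1] cover all these methods by one theorem; see also [3, Ch. 4]. Their analysis tracks three coupled sequences: the distance to the solution, a variance sequence $\sigma_k^2$, and the discrepancy $V_k$ between the devices. Following [2], they merge the first two into a Lyapunov function, prove a one-step inequality for it, and telescope. A bound on $V_k$ is a hypothesis of the theorem. It is verified in four further lemmas, for which $\sigma_k^2$ is analyzed a second time.

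Short proofs are available for plain `Local-SGD` [7, 8, 9], and sharper rates are known under second-order similarity [10]. These results do not cover the general directions allowed in [1]. We know of no proof of the unified theorem simpler than the original one, so we compare with that proof.

**Related techniques.** Our tools have clear precedents. Virtual iterates are used in [5, 11]. Returning a random iterate is standard [12], and Stich and Karimireddy [11] do so, with weights, for quasi-convex objectives. Replacing coupled recursions by inequalities between exponentially weighted norms is the small-gain method, applied to distributed optimization by Nedić, Olshevsky and Shi [13]. They use weighted maxima, while we use weighted means. Summed variance bounds appear in [14, 15] and in [1, App. E]. Our one geometric estimate, (16) below, is the one used in [1]; compare [6, Lem. 5].

### 1.1 Our Contributions

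Our observation is that averaging over time *before* combining the hypotheses lets one elementary inequality do the work of the Lyapunov function and of the second analysis of $\sigma_k^2$.

- **A short proof with the same constants.** We prove [1, Thm. 2.1] from a one-line lemma on shifting a random index (Appendix A.1). No result of [1] is used.

- **One discrepancy bound in place of four.** The original proof of the theorem is itself not long, and the larger saving comes when its hypothesis on $V_k$ is verified too. Theorem 3.1 does this for both loop types and both data regimes at once. It recovers [1, Lems. E.1–E.4] up to absolute constants and removes their need for strong convexity with $\zeta$-heterogeneous data.

- **The role of convexity.** The last step of the proof in [1] invokes convexity of $f$, which is not among the listed assumptions. We show that it is unnecessary for a random iterate and cannot be omitted for the averaged one (Proposition 2.1).

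**Table 1.** How each sequence is handled.

| Sequence | In [1] | Here |
|---|---|---|
| Distance | Lyapunov function, one-step Lem. D.1, telescoping | Lemma A.1 |
| $\sigma_k^2$ | Twice: inside the Lyapunov function, and unrolled into double sums in Lem. E.1 | Once, by Lemma A.1 |
| $V_k$ | Lems. E.1–E.4 and the auxiliary Lem. I.1 | Lemma B.1 |

**Notation.** With $x^*$ a minimizer of $f$, we write

$$x^k=\frac1n\sum_{i=1}^n x_i^k,\qquad g^k=\frac1n\sum_{i=1}^n g_i^k,\qquad V_k=\frac1n\sum_{i=1}^n\|x_i^k-x^k\|^2,$$

and $r_k=\|x^k-x^*\|^2$, $\delta_k=f(x^k)-f(x^*)$. Both branches of (2) give $x^{k+1}=x^k-\gamma g^k$. The starting points are deterministic, and $\mathbf E_k$ is the expectation conditioned on everything that precedes the sampling of the $g_i^k$.

## 2 The Framework

The following three assumptions are those of [1].

**Assumption 2.1** (Strong quasi-convexity). There is $\mu\ge0$ such that for all $i$ and $x$,

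$$f_i(x^*)\ge f_i(x)+\langle\nabla f_i(x),x^*-x\rangle+\frac\mu2\|x-x^*\|^2.\tag{3}$$

**Assumption 2.2** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz. We use only the standard consequence

$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac L2\|y-x\|^2.\tag{4}$$

**Assumption 2.3** (Key parametric assumption). There are non-negative constants $A,A',B,B',C,F,F',G,H,D_1,D_1',D_2,D_3$, a number $\rho\in(0,1]$, and random variables $\sigma_k^2\ge0$ with $\mathbf E\sigma_0^2<\infty$, such that for all $k,K\ge0$,

$$\mathbf E_k\,g^k=\frac1n\sum_{i=1}^n\nabla f_i(x_i^k),\tag{5}$$

$$\frac1n\sum_{i=1}^n\mathbf E\|g_i^k\|^2\le2A\,\mathbf E\delta_k+B\,\mathbf E\sigma_k^2+F\,\mathbf EV_k+D_1,\tag{6}$$

$$\mathbf E\|g^k\|^2\le2A'\,\mathbf E\delta_k+B'\,\mathbf E\sigma_k^2+F'\,\mathbf EV_k+D_1',\tag{7}$$

$$\mathbf E\sigma_{k+1}^2\le(1-\rho)\mathbf E\sigma_k^2+2C\,\mathbf E\delta_k+G\,\mathbf EV_k+D_2,\tag{8}$$

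$$2L\sum_{k=0}^Kw_k\mathbf EV_k\le\frac12\sum_{k=0}^Kw_k\mathbf E\delta_k+2LH\,\mathbf E\sigma_0^2+2LD_3\gamma^2W_K,\tag{9}$$

where $\theta=1-\min\{\gamma\mu,\rho/4\}$, $w_k=\theta^{-(k+1)}$ and $W_K=\sum_{k=0}^Kw_k$.

Given $K$, let $\kappa$ be a random index, independent of the run, with

$$\mathbf P(\kappa=k)=w_k/W_K,\qquad k=0,\dots,K.$$

The averaged iterate $\overline x^K=\frac1{W_K}\sum_{k=0}^Kw_kx^k$ is the mean of $x^\kappa$ over $\kappa$. We can now state the main result.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold, put $M=\frac{4B'}{3\rho}$, and suppose that*

$$2\gamma(A'+MC)\le1,\qquad\gamma(F'+MG)\le L.\tag{10}$$

*Define*

$$\Phi^0=\frac{2\|x^0-x^*\|^2+2M\gamma^2\mathbf E\sigma_0^2+4LH\gamma\,\mathbf E\sigma_0^2}{\gamma},\qquad\Psi^0=2\big(D_1'+MD_2+2L\gamma D_3\big).$$

*Then for every $K\ge0$,*

$$\mathbf Ef(x^\kappa)-f(x^*)\le\frac{\Phi^0}{W_K}+\gamma\Psi^0.\tag{11}$$

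*In particular, if $f$ is convex, then*

$$\mathbf Ef(\overline x^K)-f(x^*)\le\begin{cases}\theta^K\Phi^0+\gamma\Psi^0,&\mu>0,\\[2pt] \Phi^0/K+\gamma\Psi^0,&\mu=0,\ K\ge1.\end{cases}\tag{12}$$

The stepsize range (10) and the bounds (12) are exactly those of [1, Thm. 2.1].

The proof rests on the fact that the weights are geometric. Passing from $\kappa$ to $\kappa+1$ can therefore shrink the mean of a non-negative sequence by at most the factor $\theta$, up to a boundary term. So the same unknown appears on both sides of each recursion. The distance cancels, and (8) can be solved for $\mathbf E\sigma_\kappa^2$. The constant $M$, which in [1] is a Lyapunov weight chosen in advance, comes out of this substitution.

Convexity enters only through Jensen's inequality, in passing from (11) to (12). It enters [1] at the same point, and the hypothesis cannot be dropped.

**Proposition 2.1.** *For every $\mu\in[0,1]$ there are instances with $n=1$ and $d=2$ that satisfy Assumptions 2.1–2.3 and (10), with $\Phi^0=4$ and $\gamma\Psi^0=16$, for which $\mathbf Ef(\overline x^1)-f(x^*)$ is arbitrarily large.*

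This does not affect the special cases treated in [1, App. G], where the functions are assumed convex.

## 3 Data Similarity and Local Loop

Inequality (9) is the only hypothesis that concerns a whole trajectory. We now derive it from the one-step bounds, assuming a common starting point $x_i^0=x^0$.

**Local loop.** In the *fixed* loop, $c_k=1$ exactly when the integer $\tau$ divides $k$. In the *random* loop, $c_{k+1}=1$ with probability $p$, independently of $(x_i^k,g_i^k)_{i=1}^n$, and we put $\tau=1/p$. In both cases let $t=\tau-1$. If $t=0$, then $V_k\equiv0$ and (9) holds with $H=D_3=0$. We therefore assume $t>0$.

**Data similarity.** Let $\bar g_i^k=\mathbf E[g_i^k\mid x_1^k,\dots,x_n^k]$. We describe each of the two regimes of [1] by vectors $z_i^k$ and non-negative constants such that

$$\frac1n\sum_{i=1}^n\mathbf E\|z_i^k\|^2\le2\widetilde A\,\mathbf E\delta_k+\widetilde B\,\mathbf E\sigma_k^2+\widetilde F\,\mathbf EV_k+\widetilde D_1.\tag{13}$$

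- *Heterogeneous data.* Take $z_i^k=\bar g_i^k$. By Jensen's inequality, (13) always holds with the constants of (6). Smaller constants may be available, as in [1, As. E.1].

- *$\zeta$-heterogeneous data.* Here the $f_i$ are convex, $\bar g_i^k=\nabla f_i(x_i^k)$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. Take $z_i^k=\nabla f_i(x^k)-\nabla f(x^k)$. Then (13) holds with $\widetilde A=\widetilde B=\widetilde F=0$ and $\widetilde D_1=\zeta^2$.

**Theorem 3.1.** *Consider either loop and either data regime, and let Assumption 2.2 and inequalities (6), (8), (13) hold. Put*

$$(A_\tau,B_\tau,F_\tau,D_\tau)=(A,B,F,D_1)+t\,(\widetilde A,\widetilde B,\widetilde F,\widetilde D_1),\qquad M_\tau=\frac{4B_\tau}{3\rho}.$$

*If*

$$4\tau\gamma\mu\le1,\qquad16t\gamma^2(F_\tau+M_\tau G)\le1,\qquad128Lt\gamma^2(A_\tau+M_\tau C)\le1,\tag{14}$$

*then (9) holds with $H=16t\gamma^2M_\tau$ and $D_3=16t(D_\tau+M_\tau D_2)$.*

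Up to absolute constants, this gives all four rows of [1, Tbl. 1], without their factors $1/(1-\rho)$. It also gives the refined heterogeneous bounds of [1, Lems. E.1, E.3], because only the conditional means $\bar g_i^k$ are charged the extra factor $t$.

**Remark 3.1.** For $\zeta$-heterogeneous data we obtain

$$D_3=16t\Big(D_1+t\zeta^2+\frac{4BD_2}{3\rho}\Big).$$

In [1], the term $t\zeta^2$ is replaced by $\zeta^2/(\gamma\mu)$, which is larger under (14) and infinite when $\mu=0<\zeta$. For plain `Local-SGD` with uniformly bounded variance, our dependence on $\zeta$ was already obtained in [8, Lem. 8].

## 4 Conclusions and Future Work

At a geometrically weighted random time, both the unified theorem of [1] and its discrepancy bound reduce to a few linear inequalities. Computing the one-step parameters of a particular algorithm is a separate task, which we have not changed.

Our proof needs (7) and (8) only on weighted average. This may help with estimators that are refreshed on a deterministic schedule, for which $\sigma_k^2$ does not contract at every step.

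# Appendix

Fix $K$, and write $W=W_K$, $S_0=\mathbf E\sigma_0^2$ and

$$R=\mathbf Er_\kappa,\qquad\Delta=\mathbf E\delta_\kappa,\qquad S=\mathbf E\sigma_\kappa^2,\qquad V=\mathbf EV_\kappa,\qquad N=\mathbf E\|g^\kappa\|^2.$$

These numbers are finite. Indeed, $\delta_k\le\frac L2r_k$ by (4), so (6) and (8) show by induction that $x_i^k$, $g_i^k$ and $\sigma_k$ are square integrable. Since $\kappa$ is independent of the run, a linear inequality between expectations that holds for every $k$ also holds at $\kappa$.

## A Missing Proofs for Section 2

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *For any non-negative random variables $Z_0,Z_1,\dots$ independent of $\kappa$,*

$$\theta\,\mathbf EZ_\kappa\le\mathbf EZ_{\kappa+1}+\mathbf EZ_0/W.$$

*Proof.* Since $\theta w_0=1$ and $\theta w_{k+1}=w_k$, we have $\theta\sum_{k=0}^Kw_kZ_k=Z_0+\sum_{k=0}^{K-1}w_kZ_{k+1}$. Take expectations and divide by $W$. ∎

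**The variance.** Apply the lemma to $\sigma_k^2$ and use (8). As $\theta-(1-\rho)\ge3\rho/4$, we get

$$S\le\frac4{3\rho}\Big(2C\Delta+GV+D_2+\frac{S_0}W\Big).\tag{15}$$

**The distance.** Combining (3) and (4) at $x=x_i^k$, $y=x^k$ gives

$$\langle\nabla f_i(x_i^k),x^k-x^*\rangle\ge f_i(x^k)-f_i(x^*)+\frac\mu2\|x_i^k-x^*\|^2-\frac L2\|x_i^k-x^k\|^2.\tag{16}$$

Average over $i$, and use (5) and $\frac1n\sum_i\|x_i^k-x^*\|^2\ge r_k$. This yields $2\mathbf E\langle g^\kappa,x^\kappa-x^*\rangle\ge2\Delta+\mu R-LV$. The lemma applied to $r_k$ now gives

$$\theta R-\frac{r_0}W\le\mathbf E\|x^\kappa-x^*-\gamma g^\kappa\|^2\le(1-\gamma\mu)R-2\gamma\Delta+\gamma LV+\gamma^2N.\tag{17}$$

**Three inequalities.** We have

$$\begin{aligned}
2\Delta&\le\gamma N+LV+\frac{r_0}{\gamma W}&&\text{by (17) and }\theta\ge1-\gamma\mu,\\
\gamma N&\le\Delta+LV+\frac{\gamma MS_0}W+\gamma(D_1'+MD_2)&&\text{by (7), (15) and (10)},\\
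2LV&\le\frac\Delta2+\frac{2LHS_0}W+2L\gamma^2D_3&&\text{by (9)}.
\end{aligned}$$

Add them. The terms in $N$ and $V$ cancel, leaving $\frac12\Delta\le\frac12(\Phi^0/W+\gamma\Psi^0)$. This is (11).

If $f$ is convex, then $\mathbf Ef(\overline x^K)\le\mathbf Ef(x^\kappa)$. Since $W\ge\theta^{-K}$, and $W=K+1$ when $\mu=0$, we obtain (12). ∎

### A.2 Proof of Proposition 2.1

Homogeneous functions are a known source of non-convex functions satisfying (3); see [16]. We choose one that is small on the coordinate axes and large between them. For $\lambda>0$, let

$$f(x)=\frac\mu2\|x\|^2+\lambda h(x),\qquad h(u,v)=\frac{u^2v^2}{u^2+v^2},\qquad h(0)=0,\qquad x^*=0.$$

The function $h$ is non-negative, homogeneous of degree two, and smooth away from the origin. Hence its gradient is continuous everywhere and its Hessian is bounded away from the origin. So $f$ is $L$-smooth for some $L>0$. Euler's identity gives

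$$\langle\nabla f(x),x\rangle=2f(x)\ge f(x)+\frac\mu2\|x\|^2,$$

which is (3). On the axes $h$ attains its minimum, so there $\nabla f(x)=\mu x$.

Take $\gamma=1/2$ and $x^0=(1,0)$. Let $g^0=2(x^0-x^1)$, where $x^1$ is uniform on the three points

$$(3-\tfrac32\mu,\,0),\qquad(0,1),\qquad(0,-1).$$

Then $\mathbf Eg^0=(\mu,0)=\nabla f(x^0)$ and $\|g^0\|^2\le16$. For $k\ge1$, take $g^k=\nabla f(x^k)$. The iterates stay on the axes, and $\|g^k\|^2\le9$.

Since $V_k\equiv0$, Assumption 2.3 and (10) hold with $\sigma_k\equiv0$, $\rho=1$, $D_1=D_1'=16$, $A'=1$, $F'=L$, and all other constants zero. Thus $\Phi^0=4$ and $\gamma\Psi^0=16$ for every $\lambda$.

On the other hand, with probability $2/3$ we have $\overline x^1=(\theta,\pm1)/(1+\theta)$. Therefore

$$\mathbf Ef(\overline x^1)-f(x^*)\ge\frac{2\lambda\,\theta^2}{3(1+\theta)^2(1+\theta^2)}.$$

As $\theta\in[3/4,1]$, the right-hand side tends to infinity with $\lambda$. ∎

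## B Missing Proofs for Section 3

Let $a_k$ and $b_k$ denote the left-hand sides of (6) and (13), and put $a=\mathbf Ea_\kappa$, $b=\mathbf Eb_\kappa$.

**Lemma B.1.** *In the setting of Theorem 3.1, the condition $4\tau\gamma\mu\le1$ implies $V\le8t\gamma^2(a+tb)$.*

*Proof.* Put $y_i^k=x_i^k-x^k$. In both data regimes,

$$\sum_{i=1}^n\mathbf E\langle y_i^k,g_i^k\rangle\ge\sum_{i=1}^n\mathbf E\langle y_i^k,z_i^k\rangle.\tag{18}$$

For heterogeneous data this is an equality, by the tower property. For $\zeta$-heterogeneous data it follows from the monotonicity inequality $\langle y_i^k,\nabla f_i(x_i^k)-\nabla f_i(x^k)\rangle\ge0$ and from $\sum_iy_i^k=0$.

By (2), $V_{k+1}=(1-c_{k+1})U_k$, where $U_k$ is the empirical variance of the $n$ vectors $y_i^k-\gamma g_i^k$. Set $\ell=4t/3$. Bound this variance by the second moment, expand the square, and use (18) together with $-2\gamma\langle y,z\rangle\le\frac1{2\ell}\|y\|^2+2\ell\gamma^2\|z\|^2$. We get

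$$\mathbf EU_k\le\mathbf EV_k+e_k,\qquad\text{where}\quad e_k=\frac{\mathbf EV_k}{2\ell}+\gamma^2(a_k+2\ell b_k)\ge0.$$

Now $V_0=0$, and each communication resets the discrepancy to zero. Hence

$$\mathbf EV_k\le\sum_{j=1}^kq_je_{k-j},\qquad q_j=\begin{cases}\mathbf 1\{j<\tau\}&\text{(fixed loop)},\\ (1-p)^j&\text{(random loop)}.\end{cases}$$

Multiply by $w_k/W$, sum over $k\le K$, and use $w_k=\theta^{-j}w_{k-j}$. This gives

$$V\le\Big(\sum_{j\ge1}q_j\theta^{-j}\Big)\mathbf Ee_\kappa.$$

The sum in parentheses is at most $\ell$, because $\theta\ge1-\frac1{4\tau}$. For the fixed loop, it has $t$ non-zero terms, and in each of them $\theta^j\ge1-\frac j{4\tau}\ge\frac34$. For the random loop, it equals $\frac{1-p}{\theta-1+p}\le\frac{4(1-p)}{3p}=\ell$.

Thus $V\le\frac V2+\ell\gamma^2(a+2\ell b)$, that is, $V\le\gamma^2\big(\frac83ta+\frac{64}9t^2b\big)$. ∎

### B.1 Proof of Theorem 3.1

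Insert (6) and (13) into Lemma B.1. Then substitute (15), which was derived from (8) alone:

$$V\le8t\gamma^2\Big(2(A_\tau+M_\tau C)\Delta+(F_\tau+M_\tau G)V+D_\tau+M_\tau D_2+\frac{M_\tau S_0}W\Big).$$

By the second condition in (14), the coefficient of $V$ on the right is at most $1/2$. Therefore

$$V\le32t\gamma^2(A_\tau+M_\tau C)\Delta+\frac{HS_0}W+\gamma^2D_3.$$

Multiplying by $2LW$ and using the third condition in (14) gives (9). ∎
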